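# How Small Can Γ Be? Calibrating Causal Sensitivity Models for Action Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent sensitivity model for predictive control bounds hidden confounding by $\Gamma^{\|\Pi-\pi\|}$, where $\Pi$ is the logged action trajectory and $\pi$ is the planned one. We ask which norms and which values of $\Gamma$ a partially observed system actually permits. Because actions cannot affect the past, offline data can refute the model. For the $\ell_1$ norm we find the refutation threshold exactly. Our main theorem is a converse. It constructs counterfactuals that satisfy the model and reproduce both the offline data and the performance of every online controller. The required $\Gamma$ has no explicit dependence on the horizon, and the hidden state may have arbitrary memory. When the offline threshold exceeds an explicit multiple of the world model's one-step bias, it equals the smallest valid parameter. We also show that, under persistent feedback, every admissible monotone norm must dominate $\ell_1$.

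## 1 INTRODUCTION

A world model trained on logged trajectories can mislead a planner if the logging policy reacted to hidden state. Marmarelis et al. [2025] address this with a sensitivity model in which the error allowed for a plan $\pi$ grows with its distance from the logged trajectory $\Pi$. The model has two inputs, a norm and a number $\Gamma$. That work leaves the choice of both open and suggests tuning them online.

We start from the system and ask what these inputs can be. Two values matter. Below $\Gamma_{\rm off}$, the model contradicts the offline data. Below $\Gamma_{\rm on}$, it contradicts the offline data combined with online experiments. Above $\Gamma_{\rm on}$, every bound on a controller's value that follows from the model is correct.

| Norm on trajectories | $\ell_1$ | $\ell_2$ | $\ell_\infty$ | $\gamma$-discounted $\ell_1$ |
|---|---|---|---|---|
| $\log\Gamma_{\rm off}$ and $\log\Gamma_{\rm on}$ | $\Theta(1)$ | $\Theta(\sqrt H)$ | $\Theta(H)$ | $\Theta(\gamma^{-H})$ |

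*Table 1. Growth with the horizon $H$ for the systems of Corollary 4 under persistent feedback (§3.4).*

**Contributions.** We compute $\Gamma_{\rm off}$ exactly for the $\ell_1$ norm (Proposition 2). We bound $\Gamma_{\rm on}$ from both sides without any mixing assumption, and give a condition under which $\Gamma_{\rm on}=\Gamma_{\rm off}$ (Theorem 3). For a broad class of systems, $\log\Gamma_{\rm on}$ is at most proportional to the strength with which the logging policy reads the state (Corollary 4). No weaker monotone norm works (Theorem 5). The model therefore remains informative at long horizons, although the reward bound originally derived from it becomes trivial (Corollary 6). A two-state example shows that the usual counterfactuals, which reuse independent noise, cannot prove these results (Proposition 7).

## 2 BACKGROUND

Sensitivity parameters are usually untestable from observational data. Treating a whole trajectory as one treatment changes this.

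**Motivating example.** Suppose that a trader tends to buy after prices fall. A world model conditioned on a purchase tomorrow will predict a fall today. Yet two plans that differ only tomorrow must produce the same price today. At least one of the two predictions is biased, and their disagreement puts a floor under $\Gamma$.

### 2.1 SENSITIVITY MODELS

The marginal sensitivity model [Tan, 2006] has been extended to continuous treatments [Marmarelis et al., 2023] and to sequential decisions [Kausik et al., 2024, Tan, 2025]. These works derive bounds for a given parameter. In the models of Tan [2006, 2025], every parameter value is compatible with the observational law. We study the reverse problem of finding the parameter that a given system requires.

### 2.2 CALIBRATION AND FALSIFICATION

The closest work is that of De Bartolomeis et al. [2024], who use a randomized trial to bound the sensitivity parameter from below for one binary treatment. Our $\Gamma_{\rm on}$ is the largest lower bound that such experiments could establish in the trajectory model. We also bound it from above, which requires matching all online controllers at once. Our $\Gamma_{\rm off}$ is a falsification point in the sense of Masten and Poirier [2021], who study instrumental variables. Flanders et al. [2011] use future exposures to detect confounding.

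### 2.3 NON-ANTICIPATION

Sims [1972] and Chamberlain [1982] characterize the absence of feedback by the irrelevance of future inputs. This is the case $\Gamma_{\rm off}=1$ of Proposition 2. The general case is a likelihood-ratio analogue of the formula of Arveson [1975] for the distance from an operator to the triangular operators. Its proof is a standard telescoping argument. It is also known that transition probabilities do not determine counterfactuals [Oberst and Sontag, 2019], which is why we optimize over the latter.

## 3 THEORY

We consider a partially observable Markov decision process (POMDP) with horizon $H$. The initial context is fixed and suppressed. At step $t$, the reference policy draws $A_t$ with density $\tilde\pi_t(\cdot\mid S_{t-1})$. The state then moves to $S_t$, and a function $O_t$ of it is observed. The state space is any standard Borel space, so the state may store the entire past.

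Observations lie in a finite set. Actions lie in a compact convex set $\mathcal A\subset\mathbb R^k$ with nonempty interior. We fix a norm $|\cdot|$ on $\mathbb R^k$, with dual norm $|\cdot|_*$, and write $\Delta$ for the diameter of $\mathcal A$. The logged trajectory $\Pi=(A_1,\dots,A_H)$ has law $P$. The offline density is

$$p(a,o)=\mathbb E_{\mathrm{do}(a)}\Big[\mathbf 1\{O=o\}\prod_t\tilde\pi_t(a_t\mid S_{t-1})\Big].\tag{1}$$

We assume that it is positive and continuously differentiable in $a$. The world model is $p(o\mid a)$.

### 3.1 POTENTIAL OUTCOMES

A *causal kernel* assigns to each plan $\pi\in\mathcal A^H$ a law on observation paths, such that the marginal of $o_{\le t}$ depends only on $\pi_{\le t}$. The online law $q(o\,\|\,\pi)$ of the POMDP is a causal kernel. It determines the performance of every controller that acts on the observed history.

**Definition 1** (Counterfactual Family). *A counterfactual family is a jointly measurable collection of causal kernels $q_\alpha$, $\alpha\in\mathcal A^H$, with $q_\alpha(\cdot\,\|\,\alpha)=p(\cdot\mid\alpha)$ for almost every $\alpha$. It reproduces $q$ if $\int q_\alpha\,dP(\alpha)=q$.*

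The kernel $q_\alpha(\cdot\,\|\,\pi)$ represents the law of the potential path $O(\pi)$ given $\Pi=\alpha$. Every structural model of the POMDP yields a family that reproduces $q$.

Conversely, every family comes from a system with offline law $p$. Draw $\alpha\sim P$ into the hidden state, let the reference policy play it, and generate observations from $q_\alpha$. If the family reproduces $q$, then neither offline data nor online controllers can distinguish this system from the original.

### 3.2 SENSITIVITY ANALYSIS

**Definition 2** (Sensitivity Model). *A family satisfies the model with parameter $\Gamma\ge1$ if, for every $\pi$, almost every $\alpha$, and every $o$,*

$$\left|\log\frac{q_\alpha(o\,\|\,\pi)}{p(o\mid\pi)}\right|\le\|\alpha-\pi\|\log\Gamma.\tag{2}$$

*The infimum of such $\Gamma$ over all families is $\Gamma_{\rm off}$. The infimum over families that reproduce $q$ is $\Gamma_{\rm on}$.*

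This is Definition 4 of Marmarelis et al. [2025] with the observed path as the outcome. It implies their constraint on the return $Y=\sum_t\gamma^{t-1}R_t$ for every observed reward, so all our upper bounds apply to their model as stated. The two constraints coincide when the return determines the path. For instance, if $O_t$ is a finite-valued reward, they coincide for all but finitely many $\gamma$.

Unless stated otherwise, the norm is $\|x\|_1=\sum_t|x_t|$. Given $\alpha$ and $\pi$, define

$$a^t=(\pi_1,\dots,\pi_t,\alpha_{t+1},\dots,\alpha_H),\qquad d_t=|\alpha_t-\pi_t|,\qquad D_t=\sum_{s\le t}d_s.$$

The spliced trajectory $a^t$ follows the plan through time $t$ and the log afterwards.

**Lemma 1** (Splicing). *If (2) holds, then for every $\pi$, $t$, $o$, and almost every $\alpha$,*

$$\left|\log\frac{q_\alpha(o_{\le t}\,\|\,\pi)}{p(o_{\le t}\mid a^t)}\right|\le D_t\log\Gamma.$$

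The offline threshold measures how strongly one action changes the world model's account of earlier observations.

**Proposition 2** (Offline Threshold). *We have $\log\Gamma_{\rm off}=h$, where*

$$h\triangleq\max_{t,a,o}\big|\nabla_{a_t}\log p(o_{<t}\mid a)\big|_*.$$

### 3.3 THE SMALLEST VALID PARAMETER

Let $g(o_{\le t}\,\|\,a)=\prod_{s\le t}p(o_s\mid o_{<s},a_{\le s})$ be the g-formula of Robins [1986]. It equals $q$ when there is no hidden confounding. We separate two sources of bias in the world model:

$$f\triangleq\sup_{t,a,o}\frac1t\left|\log\frac{p(o_{\le t}\mid a)}{g(o_{\le t}\,\|\,a)}\right|,\qquad c\triangleq\sup_{t,a,o}\frac1t\left|\log\frac{g(o_{\le t}\,\|\,a)}{q(o_{\le t}\,\|\,a)}\right|.$$

The *hindsight rate* $f$ comes from conditioning on later actions and is identified offline. The *confounding rate* $c$ is not identified offline, but the usual per-step assumption controls it. Specifically, suppose that under every plan $a$,

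$$\Lambda^{-1}\le\frac{\tilde\pi_t(a_t\mid S_{t-1})}{p(a_t\mid a_{<t},O_{<t})}\le\Lambda\quad\text{almost surely.}$$

Substituting this into (1) at horizon $t$ gives $c\le\log\Lambda$, whatever the memory of the confounder.

We also use the *one-step bias*

$$\beta_1\triangleq\sup_{t,a,o}\left|\log\frac{p(o_t\mid o_{<t},a)}{q(o_t\mid o_{<t},a_{\le t})}\right|$$

and the *exploration radius* $\sigma\triangleq(Mv)^{-1/k}$. Here $M=\max_{t,a}p(a_t\mid a_{<t})$, and $v$ is the volume of the unit ball. Actions drawn uniformly from a ball have $\sigma$ equal to its radius.

**Theorem 3** (Smallest Valid Parameter). *The following hold for every POMDP as above and every horizon.*

*(i) With $\beta=f+c$,*

$$\max\Big\{h,\ \frac{c-f}{\Delta}\Big\}\ \le\ \log\Gamma_{\rm on}\ \le\ \max\Big\{2h,\ 55\,(72e^{18\beta})^{1/k}\,\frac{\beta}{\sigma}\Big\}.$$

*(ii) With $\kappa=2e\,(1+e^{\beta_1})^{1/k}\beta_1/\sigma$,*

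$$h\ \le\ \log\Gamma_{\rm on}\ \le\ \max\{h,\kappa\}.$$

*In particular, $\Gamma_{\rm on}=\Gamma_{\rm off}=e^h$ whenever $h\ge\kappa$.*

*(iii) For all $\beta_1,\sigma>0$, some POMDP has $h=0$ and $\log\Gamma_{\rm on}\ge\beta_1/\sigma$. When $\beta_1\le k$ we have $\kappa\le21\beta_1/\sigma$, so in this range $\kappa$ is optimal up to a universal factor.*

Part (i) gives

$$f+\log\Gamma_{\rm on}\ \asymp\ f+h+c,$$

with constants that depend only on $k$, $\Delta$, $\sigma$, and an upper bound on $\beta$. It converts a per-step bound $\Lambda$ into a valid trajectory-level $\Gamma$ using offline quantities alone.

Part (ii) says that once $\log\Gamma\ge\kappa$, a value that survives the offline test survives every online experiment. Sometimes $\beta_1$ is bounded by the sensor alone. Suppose that $O_t$ is a noisy reading whose probabilities vary across underlying states by a factor of at most $e^b$, and that the noise affects neither the dynamics nor the reference policy. Both laws in the definition of $\beta_1$ are then mixtures of the sensor's laws, so $\beta_1\le b$ for any hidden dynamics.

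The difficulty is that each $q_\alpha$ must stay near the biased world model while their average equals $q$ exactly, and none may look ahead in the plan. Our construction (§A.2) divides the logged trajectories at each step into those that have stayed near the plan and the rest. The near ones follow the spliced world model. The rest follow $q$, with a common correction that cancels the error of the near ones. Exploration makes the near set exponentially rare, which keeps the correction small at all times.

The next result gives conditions directly on the system. It allows an exogenous confounder with arbitrary memory, and requires mixing only of the part of the state that actions affect.

**Corollary 4** (Horizon-Free Validity). *Let the state be $(U,S_t)$, where $U$ is drawn at the start and includes $S_0$, and $S_t$ is finite-valued. Suppose that, given $U=u$:*

- *the reference policy has density $\nu(a)e^{\psi_t(a,s,u)}$ for a fixed positive density $\nu$, with $|\psi_t|\le\lambda$ and $|\nabla_a\psi_t|_*\le\lambda$ for some $\lambda\le1$;*
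- *the transitions are positive, with $T_t(s'\mid s,a,u)\ge\epsilon\,T_t(s'\mid\tilde s,a,u)$ for all $s,\tilde s,s'$ and some $\epsilon>0$, and with $|\nabla_a\log T_t|_*\le L$.*

*Assume that these functions are continuously differentiable in $a$. Then $\log\Gamma_{\rm on}\le C\lambda$, where $C$ depends only on $\epsilon$, $L$, $\nu$, and the normed action space.*

### 3.4 THE CHOICE OF NORM

Call a norm *monotone* if $\|x\|=\mathsf N(|x_1|,\dots,|x_H|)$ for a norm $\mathsf N$ that is invariant under sign changes. Define the average feedback at time $t$ by

$$\phi_t\triangleq\mathbb E\,\big|\nabla_{a_t}\log p(O_{<t}\mid\Pi)\big|_*.$$

It vanishes exactly when $A_t$ is independent of the earlier observations given the other actions. Feedback is *persistent* if $\phi_t\ge\phi>0$ for all $t\ge2$ and all horizons.

**Theorem 5** (Necessity of $\ell_1$). *If some counterfactual family satisfies (2) with a monotone norm, then*

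$$\|x\|\log\Gamma\ \ge\ \sum_t\phi_t|x_t|\qquad\text{for all }x.$$

For the $\ell_r$ norm, persistent feedback therefore forces $\log\Gamma_{\rm off}\ge\phi(H-1)^{1-1/r}$. For the norm $\sum_t\gamma^{t-1}|x_t|$, it forces $\log\Gamma_{\rm off}\ge\phi\gamma^{1-H}$. Comparing each norm with $\ell_1$ and applying Corollary 4 gives matching upper bounds. This proves Table 1.

## 4 CONSEQUENCES FOR CONTROL

Let $R_t\in[0,1]$ be a function of $O_t$, and fix $\gamma\in(0,1)$. Lemma 2 of Marmarelis et al. [2025] bounds $\mathbb E[Y(\pi)]$ from below by

$$\underline V(\pi)=\min\big\{\mathbb E[Y\zeta(Y)\mid\Pi=\pi]\ :\ m_-\le\zeta\le m_+,\ \ \mathbb E[\zeta(Y)\mid\Pi=\pi]=1\big\},$$

where $m_\pm=\mathbb E\,\Gamma^{\pm\|\Pi-\pi\|}$. This charges early rewards for late deviations from the plan. Splicing avoids that charge. Define

$$\widehat V(\pi)=\sum_t\gamma^{t-1}\int\mathbb E[R_t\mid\Pi=a^t]\,dP(\alpha).$$

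**Corollary 6** (Long Horizons). *(i) With the $\ell_1$ norm,*

$$\big|\mathbb E[Y(\pi)]-\widehat V(\pi)\big|\le\frac{\log\Gamma_{\rm on}}{1-\gamma}\sum_t\gamma^{t-1}\,\mathbb E|A_t-\pi_t|.$$

*(ii) Suppose that feedback is persistent, that $\sigma$ and all $p(o_t\mid o_{<t},a)$ are bounded away from zero uniformly in $H$, and that every $R_t$ can equal zero. For any choice of monotone norm and $\Gamma\ge\Gamma_{\rm off}$ at each horizon, $\sup_\pi\underline V(\pi)\to0$ as $H\to\infty$.*

Under Corollary 4, the error in (i) is at most $C\lambda\Delta/(1-\gamma)^2$ at every horizon. Part (ii) shows that no calibration consistent with the data gives $\underline V$ a comparable guarantee.

## 5 EXAMPLES

Let $\mathcal A=[-1,1]$ and $S_t\in\{-1,+1\}$. The first action is uniform, and $\Pr(S_1=1\mid A_1=a)=(2+a)/4$. For $t\ge2$, the action has density $(2+aS_{t-1})/4$, and the state flips with probability $\eta$ regardless of the action.

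An *independent-noise model* writes $S_t=F_t(S_{t-1},A_t,\xi_t)$, with all transition and policy noises independent. It forms counterfactuals by reusing the $\xi_t$.

**Proposition 7** (Two States). *First let $\eta=1/4$, $O_t=S_t$, $R_t=(1+O_t)/2$, and $0<\gamma\le1$.*

*(i) Feedback is persistent, and $\Gamma_{\rm on}$ is bounded in $H$ for the $\ell_1$ norm.*

*(ii) Every independent-noise model on these two states requires $\Gamma\ge\frac13(3/2)^{H/2}$ for the $\ell_1$ norm, even if only the return is constrained.*

*(iii) For the $\ell_r$ norm, every family reproducing $q$ requires $2H^{1/r}\log\Gamma\ge(H-1)\log\frac65$, even if only the return is constrained.*

*Now let $\eta=0$ and $O_1=S_1$, and let the later observations be independent fair coins.*

*(iv) We have $h\le4/3$, $c=0$, and $\sigma\ge2/3$, but $\Gamma_{\rm on}$ grows exponentially in $H$.*

By (i) and (ii), the model with a fixed $\Gamma$ can fail for all the usual counterfactuals while every one of its conclusions about controllers is correct. Part (iii) shows that the $\ell_r$ rates also occur for the scalar return. Part (iv) shows that the hindsight rate cannot be dropped from Theorem 3(i). There, one action has a permanent effect that the reference policy keeps revealing.

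The regime $h\ge\kappa$ also occurs. Take $\eta=1/4$ and replace the policy by $(2+S_{t-1}\sin na)/4$. Then $h\ge n/2$, while $\sigma\ge2/3$ and the bound on $\beta_1$ in §A.3 does not depend on $n$.

## 6 DISCUSSION

The parameter $\Gamma$ pays for feedback as well as for hidden confounding. The systems of Proposition 7 have no hidden confounding, yet they require $\Gamma>1$. The feedback part can be read from the world model, and it dictates the norm.

### 6.1 FUTURE WORK

Our results concern population quantities. The $\phi_t$ are averages and suggest practical specification tests, whereas $h$ and $f$ are suprema and will be harder to estimate. We have not determined the exact value of $\Gamma_{\rm on}$ when $h<\kappa$, and the constants in Theorem 3(i) are not optimized.

### 6.2 LIMITATIONS

Offline calibration still needs an assumed bound on $c$ or $\beta_1$. No constant depends on the number of possible observations, but unbounded Gaussian systems are outside our setting. The general lower bounds concern the path constraint (2), and need not hold for a return that discards information about the path. Finally, the online experiments we consider replace the reference policy for the whole horizon. Experiments that also query that policy could reveal more.

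## 7 CONCLUSION

Norm-based sensitivity models can describe confounded systems with memory using a parameter that does not grow with the horizon. Under persistent feedback, this requires a norm at least as strong as $\ell_1$. For that norm, offline data give an exact floor for $\Gamma$, and above an explicit level that floor is itself valid.

## References

W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 1975.

G. Chamberlain. The general equivalence of Granger and Sims causality. *Econometrica*, 1982.

P. De Bartolomeis, J. Abad, K. Donhauser, and F. Yang. Hidden yet quantifiable: A lower bound for confounding strength using randomized trials. *AISTATS*, 2024. arXiv:2312.03871.

W. D. Flanders et al. A method for detection of residual confounding in time-series and other observational studies. *Epidemiology*, 2011.

C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari. Offline policy evaluation and optimization under confounding. *AISTATS*, 2024.

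M. G. Marmarelis, E. Haddad, A. Jesson, N. Jahanshad, A. Galstyan, and G. Ver Steeg. Partial identification of dose responses with hidden confounders. *UAI*, 2023.

M. G. Marmarelis, A. Hasan, K. Azizzadenesheli, R. M. Alvarez, and A. Anandkumar. Off-policy predictive control with causal sensitivity analysis. *UAI*, 2025.

M. A. Masten and A. Poirier. Salvaging falsified instrumental variable models. *Econometrica*, 2021.

M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.

C. A. Sims. Money, income, and causality. *American Economic Review*, 1972.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 2006.

Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. *Biometrika*, 2025. arXiv:2308.15725.

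## A PROOFS

### A.1 LEMMA 1 AND PROPOSITION 2

*Proof of Lemma 1.* Apply (2) to the plan $(\pi_{\le t},z)$ and sum over $o_{>t}$. Since $q_\alpha$ is causal,

$$\left|\log\frac{q_\alpha(o_{\le t}\,\|\,\pi)}{p(o_{\le t}\mid\pi_{\le t},z)}\right|\le\big(D_t+\|\alpha_{>t}-z\|_1\big)\log\Gamma.$$

For almost every $\alpha$, this holds for all $z$ in a countable dense set. Let $z\to\alpha_{>t}$ and use the continuity of $p$. □

*Proof of Proposition 2.* First, we prove necessity. Let $\pi$ and $\pi'$ differ only at time $t$. Then $q_\alpha(o_{<t}\,\|\,\pi)=q_\alpha(o_{<t}\,\|\,\pi')$, so for almost every $\alpha$,

$$\left|\log\frac{p(o_{<t}\mid\pi)}{p(o_{<t}\mid\pi')}\right|\le\big(\|\alpha-\pi\|_1+\|\alpha-\pi'\|_1\big)\log\Gamma.$$

Letting $\alpha\to\pi$ shows that $\log p(o_{<t}\mid a)$ is $(\log\Gamma)$-Lipschitz in $a_t$. Hence $h\le\log\Gamma$.

Second, we prove sufficiency. Put $p_0=1$ and

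$$p_t=p(o_{\le t}\mid a^t),\qquad b_t=p(o_t\mid o_{<t},a^t).$$

The trajectories $a^{t-1}$ and $a^t$ differ only at time $t$. As $\mathcal A$ is convex,

$$\left|\log b_t-\log\frac{p_t}{p_{t-1}}\right|=\left|\log\frac{p(o_{<t}\mid a^{t-1})}{p(o_{<t}\mid a^t)}\right|\le hd_t.\tag{3}$$

The factor $b_t$ depends on $\pi$ only through $\pi_{\le t}$, so $q_\alpha=\prod_tb_t$ is causal. Since $p_H=p(o\mid\pi)$, summing (3) gives (2) with $\log\Gamma=h$ for all $\alpha$ and $\pi$. Taking $\pi=\alpha$ shows that this is a counterfactual family. □

### A.2 THEOREM 3

*Proof.* **Lower bounds.** Proposition 2 gives $\log\Gamma_{\rm on}\ge h$. If a family satisfies (2), Lemma 1 and the definition of $f$ give

$$\left|\log\frac{q_\alpha(o_{\le t}\,\|\,\pi)}{g(o_{\le t}\,\|\,\pi)}\right|\le t(\Delta\log\Gamma+f).$$

The denominator does not depend on $\alpha$. If the family reproduces $q$, averaging over $\alpha$ therefore gives $c\le\Delta\log\Gamma+f$.

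For the upper bounds we may assume that the relevant bias, $\beta$ or $\beta_1$, is finite, so that $q>0$. If that bias is zero, then $p(\cdot\mid a)=q(\cdot\,\|\,a)$, and $q_\alpha=q$ works with $\Gamma=1$. We therefore assume that it is positive.

**Near trajectories are rare.** For $\theta>0$ we have $\int_{\mathbb R^k}e^{-\theta|x|}dx=v\,k!\,\theta^{-k}$. Markov's inequality and successive conditioning give

$$P(D_t<\delta t)\le e^{\theta\delta t}\big(Mv\,k!\,\theta^{-k}\big)^t.$$

Taking $\theta=k/\delta$ and using $k!\le k^k$, we obtain for every plan

$$P(D_t<\delta t)\le(e\delta/\sigma)^{kt}.\tag{4}$$

**The construction.** Choose thresholds $\tau_t>0$, and let $N_t=\{\alpha:D_t<\tau_t\}$. Call step $t$ *near* for $\alpha$ if $\alpha\in N_t$, and *far* otherwise. Write $Q_t=q(o_{\le t}\,\|\,\pi)$.

Starting from $W_0=1$, define $W_t(\alpha)=q_\alpha(o_{\le t}\,\|\,\pi)$ by

$$W_t=\begin{cases}W_{t-1}\,b_t&\text{on }N_t,\\[2pt] W_{t-1}\,\chi_t\,Q_t/Q_{t-1}&\text{off }N_t,\end{cases}\qquad\chi_t=\frac{1-\mu_t^+}{1-\mu_t^-},$$

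where

$$\mu_t^-=\int_{N_t}\frac{W_{t-1}}{Q_{t-1}}\,dP,\qquad\mu_t^+=\int_{N_t}\frac{W_{t-1}b_t}{Q_t}\,dP.$$

We check below that $\mu_t^\pm<1$, so that $\chi_t>0$. Given this, the construction has three properties.

1. *Each $q_\alpha$ is a causal kernel.* Everything at step $t$ depends on the plan only through $\pi_{\le t}$. Moreover $\sum_{o_t}(Q_t/Q_{t-1})\mu_t^+=\mu_t^-$, so $\sum_{o_t}\chi_tQ_t/Q_{t-1}=1$.

2. *The family reproduces $q$.* If $\int W_{t-1}\,dP=Q_{t-1}$, then
$$\int\frac{W_t}{Q_t}\,dP=\mu_t^++\chi_t(1-\mu_t^-)=1.$$

3. *It suffices to check far steps.* Suppose that $w\ge h$ and
$$|\log(W_t/p_t)|\le wD_t\quad\text{at every far step }t.\tag{5}$$
Let $t$ be the last far step, or $0$ if there is none. Applying (3) to the remaining steps gives
$$|\log(W_H/p_H)|\le wD_t+h(D_H-D_t)\le wD_H.$$
This is (2) with $\log\Gamma=w$, for all $\alpha$ and $\pi$. It includes the requirement $q_\alpha(\cdot\,\|\,\alpha)=p(\cdot\mid\alpha)$.

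It remains to choose the thresholds, bound $\mu_t^\pm$, and prove (5). Put

$$Z_t=\log(W_t/Q_t),\qquad\rho_t=\log(p_t/Q_t),$$

so that $\log(W_t/p_t)=Z_t-\rho_t$.

**Upper bound in (ii).** Take $\tau_t=\delta t$ with $\delta=\sigma e^{-1}(1+e^{\beta_1})^{-1/k}$. By (4), $P(N_t)\le(1+e^{\beta_1})^{-t}$.

We show by induction that $|Z_t-Z_{t-1}|\le\beta_1$. At near steps this follows from the definition of $\beta_1$. For far steps, the induction hypothesis gives

$$\mu_t^-\le e^{\beta_1(t-1)}(1+e^{\beta_1})^{-t}\le(1+e^{\beta_1})^{-1}.$$

Also $e^{-\beta_1}\mu_t^-\le\mu_t^+\le e^{\beta_1}\mu_t^-<1$. Since $\mu_t^-/(1-\mu_t^-)\le e^{-\beta_1}$,

$$e^{-\beta_1}=1-e^{-\beta_1}(e^{\beta_1}-1)\le\chi_t\le2-e^{-\beta_1}\le e^{\beta_1}.$$

This closes the induction. The chain rule gives $|\rho_t|\le\beta_1t$. At a far step, therefore,

$$|Z_t-\rho_t|\le2\beta_1t\le(2\beta_1/\delta)D_t=\kappa D_t.$$

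This proves (5) with $w=\max\{h,\kappa\}$.

**Upper bound in (i).** Now we know only that $|\rho_t|\le\beta t$, and single increments may be large. We limit the number of switches between near and far steps by holding the threshold constant on dyadic blocks.

Let $w$ be the claimed upper bound and put $\delta=10\beta/w$, so that $h\delta\le5\beta$. Let $n(t)$ be the least power of two that is at least $t$, and take $\tau_t=\delta n(t)$. Since $n(t)<2t$ and $20e<55$, (4) gives

$$P(N_t)\le(2e\delta/\sigma)^{kt}\le\big(72e^{18\beta}\big)^{-t}.\tag{6}$$

We show by induction that $\mu_t^\pm\le1/2$ and $|\log\chi_t|\le\beta$. Assume this for the steps before $t$. Consider any $\alpha$ and any $1\le j<t$, or any $\alpha\in N_t$ and $j=t$. We claim that

$$|Z_j|\le4\beta n(j)+h\sum_{s\le j,\ s\text{ near}}d_s.\tag{7}$$

The far steps contribute at most $\beta j\le\beta n(j)$ in total. By (3), a near step $s$ contributes $\rho_s-\rho_{s-1}$, up to an error of $hd_s$.

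Since $D_s$ is nondecreasing, the near steps in a block $\{s:n(s)=m\}$ form an initial segment of that block. Their increments $\rho_s-\rho_{s-1}$ telescope to $\rho_i-\rho_{\lfloor m/2\rfloor}$ for some $i\le m$. This has absolute value at most $3\beta m/2$. Summing over $m=1,2,4,\dots,n(j)$ gives at most $3\beta n(j)$, which proves (7).

The sum in (7) is at most the value of $D$ at the last near step up to $j$, and hence at most $\delta n(j)$. It follows that $|Z_j|\le9\beta n(j)\le18\beta j$. In particular, $|Z_{t-1}|$ and $|Z_t|$ are at most $18\beta t$ on $N_t$. By (6) and the mean value theorem,

$$\mu_t^\pm\le72^{-t},\qquad|\mu_t^+-\mu_t^-|\le36\beta t\,72^{-t}\le\beta/2.$$

Thus $|\log\chi_t|\le2|\mu_t^+-\mu_t^-|\le\beta$. This closes the induction, and (7) now holds for all $\alpha$ and $j$.

At a far step, $n(t)\le D_t/\delta$, so

$$|Z_t-\rho_t|\le5\beta n(t)+hD_t\le(w/2+h)D_t\le wD_t.$$

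This proves (5).

**Part (iii).** Let $H=1$, and let $\mathcal A$ be the ball of radius $\sigma$ about $0$. Define laws $\bar p,\bar q$ on $\{0,1\}$ by $\bar q(1)=\bar p(0)=(1+e^{\beta_1})^{-1}$. Choose a measurable map $G$ that carries the uniform law on $\mathcal A$ to the uniform law on $[0,1)$. With $S_0$ uniform on $[0,1)$, set

$$O(a)=\mathbf 1\{(G(a)+S_0)\bmod1<\bar q(1)\},\qquad\tilde\pi(a\mid S_0)=\frac{1}{v\sigma^k}\,\frac{\bar p(O(a))}{\bar q(O(a))}.$$

The policy integrates to one for every $S_0$. The logged action is uniform, $p(\cdot\mid a)=\bar p$, and $q(\cdot\,\|\,a)=\bar q$. Hence $h=0$ and the one-step bias is $\beta_1$.

At $\pi=0$, averaging (2) gives $e^{-\beta_1}=\bar q(1)/\bar p(1)\ge\Gamma^{-\sigma}$, as required. Finally, for $\beta_1\le k$ we have $2e(1+e^{\beta_1})^{1/k}\le2e(1+e)<21$. □

### A.3 COROLLARY 4

*Proof.* We first condition on $U=u$ and treat $S_t$ as the observation.

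**One-step bias.** For fixed $a$, let

$$B_t(s)=\mathbb E_{\mathrm{do}(a)}\Big[\exp\sum_{j>t}\psi_j(a_j,S_{j-1})\ \Big|\ S_t=s\Big].$$

Then $p(s_t\mid s_{<t},a)\propto T_t(s_t\mid s_{t-1},a_t)B_t(s_t)$, and

$$B_{t-1}(s)=e^{\psi_t(a_t,s)}\sum_{s'}T_t(s'\mid s,a_t)B_t(s').$$

Let $\omega_t=\max\log B_t-\min\log B_t$, so that $\omega_H=0$. For $\theta\in[0,1]$, the laws proportional to $T_t(\cdot\mid s,a_t)B_t^\theta$ and $T_t(\cdot\mid\tilde s,a_t)B_t^\theta$ have likelihood ratio at least $\epsilon^2$. Their means of $\log B_t$ therefore differ by at most $(1-\epsilon^2)\omega_t$.

These means are the $\theta$-derivatives of the logarithms of the normalizing constants. Integrating over $\theta$ gives $\omega_{t-1}\le2\lambda+(1-\epsilon^2)\omega_t$. Hence

$$\beta_1\le\omega\triangleq2\lambda/\epsilon^2.$$

**Feedback.** For $0\le j<t$,

$$\nabla_{a_t}\log p(a,s_{\le j})=\nabla\log\nu(a_t)+\mathbb E\big[\nabla\psi_t+\nabla\log T_t\mid s_{\le j},a\big].$$

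The score $\nabla\log T_t$ has mean zero under $T_t$. The law $p(\cdot\mid s_{<t},a)$ is within $2(1-e^{-\omega})\le2\omega$ of $T_t$ in $\ell_1$ distance. Conditioning first on $S_{<t}$ shows that the expectation above has dual norm at most $K\triangleq\lambda+2L\omega$. Subtracting the case $j=0$ from the case $j=t-1$ gives $h\le2K$.

Since $M\le e\max\nu$, Theorem 3(ii) supplies a family $q_\alpha^u$ with $\log\Gamma\le C'\lambda$. We run its construction with these uniform bounds, so that the family is measurable in $u$.

**Removing the conditioning.** The case $j=0$ shows that $\log[p(a\mid u)/\prod_t\nu(a_t)]$ is $K$-Lipschitz in $\ell_1$. The same then holds for $\log[p(a)/\prod_t\nu(a_t)]$. By Bayes' rule, the laws $p(du\mid\alpha)$ and $p(du\mid\pi)$ are within a factor $e^{2K\|\alpha-\pi\|_1}$ of each other.

The causal kernels $q_\alpha=\int q^u_\alpha\,p(du\mid\alpha)$, with each state path first mapped to its observations, therefore satisfy (2) with $\log\Gamma\le C'\lambda+2K$. They reproduce $q$ because they do so conditionally on each $u$. □

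### A.4 THEOREM 5

*Proof.* Fix $x$ and an interior point $a$ of $\mathcal A^H$. For each $o_{<t}$, choose a unit vector $e_t(o_{<t})$ whose pairing with $\nabla_{a_t}p(o_{<t}\mid a)$ equals the dual norm of that gradient. For small $\varepsilon>0$, define the feedback plan

$$\pi^\varepsilon_t(o)=a_t+\varepsilon|x_t|\,e_t(o_{<t}).$$

By causality, summing successively over $o_H,\dots,o_1$ gives $\sum_oq_\alpha(o\,\|\,\pi^\varepsilon(o))=1$. Only finitely many plans occur in this sum. Hence, for almost every $\alpha$,

$$\sum_o\Gamma^{-\|\alpha-\pi^\varepsilon(o)\|}\,p(o\mid\pi^\varepsilon(o))\le1.$$

Let $\alpha\to a$. Since the norm is monotone, $\|a-\pi^\varepsilon(o)\|=\varepsilon\|x\|$ for every $o$. Thus

$$\sum_op(o\mid\pi^\varepsilon(o))\le\Gamma^{\varepsilon\|x\|}.$$

Both sides equal one at $\varepsilon=0$. Taking right derivatives there, and summing out $o_{\ge t}$ in the $t$-th term, gives

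$$\sum_t|x_t|\sum_{o_{<t}}\big|\nabla_{a_t}p(o_{<t}\mid a)\big|_*\le\|x\|\log\Gamma.$$

Averaging over $a\sim P$ turns the inner sum into $\phi_t$. □

### A.5 COROLLARY 6

*Proof.* (i) Take a family that reproduces $q$ and satisfies (2). By Lemma 1, the laws $q_\alpha(o_{\le t}\,\|\,\pi)$ and $p(o_{\le t}\mid a^t)$ are within total variation $1-\Gamma^{-D_t}\le D_t\log\Gamma$. Their means of $R_t$ differ by at most this amount. Average over $\alpha$, sum with weights $\gamma^{t-1}$, and let $\Gamma\downarrow\Gamma_{\rm on}$.

(ii) Theorem 5 gives $\|\Pi-\pi\|\log\Gamma\ge\phi(D_H-\Delta)$. By (4), this tends to infinity in probability, uniformly in $\pi$. Hence $m_-\to0$, and Jensen's inequality gives $m_+\ge1/m_-\to\infty$.

Fix $n$, and let $p_{\min}$ be the lower bound on the one-step probabilities. The event $E=\{Y\le\gamma^n/(1-\gamma)\}$ has probability at least $p_{\min}^n$ given $\Pi=\pi$. For large $H$, the weight

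$$\zeta=m_-+(1-m_-)\frac{\mathbf 1_E}{\Pr(E\mid\Pi=\pi)}$$

is therefore feasible. It gives $\underline V(\pi)\le(m_-+\gamma^n)/(1-\gamma)$. Let $H\to\infty$ and then $n\to\infty$. □

### A.6 PROPOSITION 7

*Proof.* Write $+^H$ and $-^H$ for the constant paths. In (i)–(iii), the return is maximal exactly on $+^H$. A constraint on the return therefore implies (2) at that path.

(i) Corollary 4 applies with $\nu$ uniform, $\lambda=L=1$, and $\epsilon=1/3$. For $t\ge2$, put $\varphi(s)=s/(2+a_ts)$. Then

$$\partial_{a_t}\log p(o_{<t}\mid a)=\varphi(s_{t-1})-\mathbb E[\varphi(S_{t-1})\mid a],\qquad\varphi(1)-\varphi(-1)=\frac4{4-a_t^2}\in[1,\tfrac43].\tag{8}$$

Flipping $s_{t-1}$ changes three factors of the joint density, each by a factor of at most $3$. Hence $m=\Pr(S_{t-1}=1\mid a)$ lies in $[1/28,27/28]$. The conditional mean absolute value of the derivative in (8) is at least $2m(1-m)>1/15$, so $\phi_t>1/15$.

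(ii) Take $\pi=(1,-1,\dots,-1)$ and $\alpha\in[-1,0]^H$. Consider the event that the factual path is $-^H$ and the counterfactual path is $+^H$. By the inequality $\Pr(E\cap E')\ge\Pr(E)+\Pr(E')-1$, the first transition noise produces the required pair of states with probability at least $(1-\alpha_1)/4$. Each later one preserves that pair with probability at least $1/2$.

On this event, the action densities multiply to $\frac12\prod_{t\ge2}(2-\alpha_t)/4$. This product is also an upper bound on $p(\alpha)$. Thus, for almost every such $\alpha$,

$$q_\alpha(+^H\,\|\,\pi)\ge\tfrac14(1-\alpha_1)\,2^{1-H}.$$

On the other hand,

$$p(+^H\mid\pi)\le\frac{p(+^H\mid\pi)}{p(-^H\mid\pi)}=3^{2-H}.$$

Let $\alpha\to(-1,\dots,-1)$, so that $\|\alpha-\pi\|_1\to2$. Then (2) gives $\Gamma^2\ge2^{-H}3^{H-2}$.

(iii) Take $\pi=(1,\dots,1)$. Under this plan, each state equals $-1$ with conditional probability at least $1/4$. Hence

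$$\frac{p(+^H\mid\pi)}{q(+^H\,\|\,\pi)}=\frac{(3/4)^{H-1}}{\mathbb E_{\mathrm{do}(\pi)}\prod_{t<H}(2+S_t)/4}\ge\frac{(3/4)^{H-1}}{(5/8)^{H-1}}=(6/5)^{H-1}.$$

Averaging (2) bounds the left side by $\Gamma^{2H^{1/r}}$.

(iv) Equation (8) still holds, so $h\le4/3$. The reference policy reads only $O_1$, so $c=0$. Also $M\le3/4$, so $\sigma\ge2/3$.

Take $\pi_1=1$, and let $\mathcal L(\alpha)=\prod_{t\ge2}(2+\alpha_t)/(2-\alpha_t)$. Lemma 1 and Bayes' rule give

$$q_\alpha(O_1=1\,\|\,\pi)\le\min\{1,\,3\Gamma^2\mathcal L(\alpha)\}\le\Gamma\sqrt{3\mathcal L(\alpha)}.$$

Offline, $S_1$ is uniform. Moreover $\mathbb E[\sqrt{\mathcal L(\Pi)}\mid S_1=-1]=\varrho^{H-1}$, where $\varrho=\frac14\int_{-1}^1\sqrt{4-a^2}\,da<1$. Use the bound $1$ when $S_1=1$, and the square-root bound otherwise. For a family that reproduces $q$, this yields

$$\tfrac34=q(O_1=1\,\|\,\pi)\le\tfrac12+\tfrac{\sqrt3}2\,\Gamma\varrho^{H-1}.$$

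Hence $\Gamma_{\rm on}\ge\varrho^{1-H}/(2\sqrt3)$. □
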